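# Multi-Agent Only Knowing without Normal Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Lakemeyer extended Levesque's logic of only knowing to many agents, using a propositional axiom system with an operator for validity. They proved it sound and complete for an extended canonical model. Their proof puts formulas into a disjunctive normal form and then eliminates the validity operator. We give a proof that needs neither step: we examine a smallest formula on which two worlds disagree. The proof covers the full language, with any finite number of agents and any nonempty set of primitive propositions. In a separate supplement, we give a model whose definition mentions no formulas, which confirms that the system is consistent.

## 1 Introduction

An agent *only knows* a formula when that formula exhausts her beliefs. Levesque [11] formalized this idea for one agent, and showed that it turns default conclusions into ordinary consequences. If a traveller's sole belief is "the train is running unless I believe that it is not", then she believes that it is running. We would like a companion who knows her state of mind to be able to predict this conclusion.

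Halpern [8] and Lakemeyer [10] each proposed a multi-agent logic for such reasoning. In joint work [9], they found defects in both proposals and introduced a new system, AX′, with a validity operator $\mathit{Val}$. Their main theorem says that truth and membership coincide in the extended canonical model of AX′, so that AX′ is sound and complete for this model [9, Theorem 5.3 and Corollary 5.4]. The difficulty is that $\mathit{Val}$ ranges over *all* maximal consistent sets. One must therefore show that every consistent formula is provably satisfiable.

Later work changed the calculus or the semantics. Waaler [13] and Waaler and Solhaug [14] studied a system without the validity operator. Belle and Lakemeyer [1] gave a semantics based on nested sets of worlds, and showed that its valid formulas agree with those of [9]. For the canonical-model theorem itself, the simplest earlier proof we know is the original one. It establishes a normal form for formulas without $\mathit{Val}$, analyzes the consistent normal forms, and then translates $\mathit{Val}$ away.

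We replace the first and last stages with one short observation: a smallest formula separating two worlds already has the shape that the axioms can handle. Two ingredients are borrowed from [9]. One is the use of the satisfiability axioms in Proposition 5.1 there. The other is the replacement of a subjective subformula by its truth value, which serves other purposes in Lemmas 3.15 and 6.6 there. The idea of making consistent formulas provably possible is older still; see Carnap [3] and Thomason [12]. We assume no result from these papers.

Section 2 recalls the logic. Section 3 proves the theorem and compares the two proofs. Section 4, on which the proof does not depend, treats consistency and satisfiability in K45$_n$. Section 5 concludes.

## 2 Halpern and Lakemeyer's Logic of Only Knowing

Fix $n\ge1$ and a nonempty set $\Phi$ of primitive propositions, finite or infinite. The language $\mathcal{ONL}_n^+$ is generated from $\Phi$ by $\neg$, $\lor$, and the modal operators $L_i$, $N_i$ ($1\le i\le n$), and $\mathit{Val}$. Agent $i$ only knows $\alpha$ when $L_i\alpha\land N_i\neg\alpha$ holds. We write $\mathit{Sat}(\alpha)$ for $\neg\mathit{Val}(\neg\alpha)$, *true* for a fixed propositional tautology, and *false* for its negation. An empty conjunction is *true*.

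The *depth* of a formula is its maximum nesting of modal operators, counting $\mathit{Val}$. Each formula is a Boolean combination of primitive propositions and formulas that begin with a modal operator. We call these its *components*. A formula is *$i$-subjective* if all its components begin with $L_i$ or $N_i$. It is *$i$-objective* if none begins with $L_i$, $N_i$, or $\mathit{Val}$.

The schemas of AX′ range over $\mathcal{ONL}_n^+$.

**Axioms:**

- **A1.** All instances of propositional tautologies.
- **A2.** $L_i(\alpha\Rightarrow\beta)\Rightarrow(L_i\alpha\Rightarrow L_i\beta)$.
- **A3.** $N_i(\alpha\Rightarrow\beta)\Rightarrow(N_i\alpha\Rightarrow N_i\beta)$.
- **A4.** $\sigma\Rightarrow L_i\sigma\land N_i\sigma$, for $i$-subjective $\sigma$.
- **A5′.** $\mathit{Sat}(\neg\alpha)\Rightarrow(N_i\alpha\Rightarrow\neg L_i\alpha)$, for $i$-objective $\alpha$.
- **V1.** $\mathit{Val}(\alpha)\land\mathit{Val}(\alpha\Rightarrow\beta)\Rightarrow\mathit{Val}(\beta)$.
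- **V2.** $\mathit{Sat}(\alpha)$, for satisfiable propositional $\alpha$.
- **V3.** For $k,m\ge0$ and $i$-objective $\alpha,\beta_j,\gamma,\delta_l$:

$$
\begin{aligned}
&\bigwedge_{j=1}^k\mathit{Sat}(\alpha\land\beta_j)\land\bigwedge_{l=1}^m\mathit{Sat}(\gamma\land\delta_l)\land\mathit{Val}(\alpha\lor\gamma)\\
&\qquad\Rightarrow\mathit{Sat}\Big(L_i\alpha\land\bigwedge_{j=1}^k\neg L_i\neg\beta_j\land N_i\gamma\land\bigwedge_{l=1}^m\neg N_i\neg\delta_l\Big).
\end{aligned}
$$

- **V4.** $\mathit{Sat}(\alpha)\land\mathit{Sat}(\sigma)\Rightarrow\mathit{Sat}(\alpha\land\sigma)$, for $i$-objective $\alpha$ and $i$-subjective $\sigma$.

**Inference Rules:**

- **MP.** Modus ponens.
- **Nec.** From $\alpha$ infer $L_i\alpha$, $N_i\alpha$, and $\mathit{Val}(\alpha)$.

Provability ($\vdash$) and consistency always refer to AX′. All the modal operators are normal, so they distribute over conjunction and preserve provable implication. Hence $\mathit{Sat}$ also preserves provable implication.

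**Definition 2.1** The worlds of the *extended canonical model* $M^e$ are the maximal consistent sets of formulas. A primitive proposition is true at $w$ iff it belongs to $w$. The *$L_i$-successors* and *$N_i$-successors* of $w$ are, respectively, the members of

$$
\mathcal K_i^e(w)=\{v: \alpha\in v\text{ whenever }L_i\alpha\in w\},\qquad
\mathcal N_i^e(w)=\{v: \alpha\in v\text{ whenever }N_i\alpha\in w\}.
$$

For $\Box\in\{L_i,N_i\}$, the formula $\Box\alpha$ is true at $w$ iff $\alpha$ is true at every $\Box$-successor of $w$. The formula $\mathit{Val}(\alpha)$ is true at $w$ iff $\alpha$ is true at every world.

Two worlds *agree* on a formula if both or neither contain it. Membership in a world respects the Boolean connectives. We also use three routine facts about canonical models (cf. [4]), where $\Box\in\{L_i,N_i\}$.

- **(F1)** If every world including a set $\Gamma$ contains $\varphi$, then $\vdash\kappa\Rightarrow\varphi$ for some finite conjunction $\kappa$ of members of $\Gamma$. In particular, a formula is provable iff it belongs to every world.
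- **(F2)** $\Box\varphi\in w$ iff every $\Box$-successor of $w$ contains $\varphi$.
- **(F3)** Every $\Box$-successor of $w$ agrees with $w$ on all $i$-subjective formulas.

Fact (F1) is Lindenbaum's lemma applied to $\Gamma\cup\{\neg\varphi\}$. The nontrivial direction of (F2) follows from normality and (F1), with $\Gamma=\{\alpha:\Box\alpha\in w\}$. For (F3), apply **A4** to whichever of $\sigma$ and $\neg\sigma$ belongs to $w$.

## 3 The Two-World Approach

We begin by asking which formulas are needed to tell worlds apart.

**Definition 3.1** A formula is *flat* if it is a primitive proposition, or has the form $L_i\alpha$ or $N_i\alpha$ with $\alpha$ $i$-objective.

**Lemma 3.2** Suppose that all worlds agree on $\mathit{Val}(\psi)$ whenever $\psi$ has depth less than $d$. If two worlds disagree on a formula of depth at most $d$, then they disagree on a flat formula of depth at most $d$.

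**Proof.** Call the worlds $u$ and $w$. Among the formulas of depth at most $d$ on which they disagree, choose $\chi$ with the fewest occurrences of modal operators. They disagree on some component of $\chi$, so we may take $\chi$ to be that component. By hypothesis, it does not begin with $\mathit{Val}$.

Suppose that $\chi$ is not flat. Then $\chi=\Box\psi$, where $\Box\in\{L_i,N_i\}$ and some component $\theta$ of $\psi$ begins with $L_i$, $N_i$, or $\mathit{Val}$. By minimality, $u$ and $w$ agree on $\theta$. By (F3) or the hypothesis, all their $\Box$-successors agree with them on $\theta$.

Obtain $\psi'$ from $\psi$ by replacing this component with *true* if $\theta\in w$, and with *false* otherwise. Each $\Box$-successor of $u$ or $w$ contains $\psi'$ iff it contains $\psi$. By (F2), $u$ and $w$ disagree on $\Box\psi'$. This formula is no deeper than $\chi$ and has fewer modal operators, a contradiction. ∎

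In the next proof, the induction supplies the hypothesis of the lemma.

**Proposition 3.3** If $\varphi$ belongs to a world $w$, then $\vdash\mathit{Sat}(\varphi)$.

**Proof.** We use strong induction on the depth $d$ of $\varphi$. Let $\psi$ have depth less than $d$. By (F1), either $\psi$ is provable or $\neg\psi$ belongs to a world. Thus **Nec** and the induction hypothesis give

$$
\vdash\mathit{Val}(\psi)\quad\text{or}\quad\vdash\mathit{Sat}(\neg\psi).\tag{$*$}
$$

In the second case $\vdash\neg\mathit{Val}(\psi)$. So all worlds agree on $\mathit{Val}(\psi)$, and Lemma 3.2 applies.

Let $\Gamma$ consist of the flat formulas and negated flat formulas of depth at most $d$ that belong to $w$. By the lemma, every world including $\Gamma$ contains $\varphi$. By (F1), $\vdash\kappa\Rightarrow\varphi$ for a finite conjunction $\kappa$ of members of $\Gamma$. It suffices to prove $\mathit{Sat}(\kappa)$.

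Consider an agent $i$ for whom $\kappa$ has an $i$-subjective conjunct. By normality, the conjunction of all such conjuncts is provably equivalent to a formula

$$
\sigma_i=L_i\alpha\land\bigwedge_j\neg L_i\neg\beta_j\land N_i\gamma\land\bigwedge_l\neg N_i\neg\delta_l ,
$$

where $\alpha,\beta_j,\gamma,\delta_l$ are $i$-objective and have depth less than $d$. (Here $\alpha$ and $\gamma$ conjoin the arguments of the unnegated $L_i$- and $N_i$-conjuncts.) Since $\sigma_i\in w$, each premise of **V3** is provable:

- By (F2), each $\alpha\land\beta_j$ and each $\gamma\land\delta_l$ belongs to a successor of $w$. The induction hypothesis gives $\vdash\mathit{Sat}(\alpha\land\beta_j)$ and $\vdash\mathit{Sat}(\gamma\land\delta_l)$.
- Both $L_i(\alpha\lor\gamma)$ and $N_i(\alpha\lor\gamma)$ belong to $w$. By **A5′**, $\mathit{Sat}(\neg(\alpha\lor\gamma))$ does not, so $(*)$ gives $\vdash\mathit{Val}(\alpha\lor\gamma)$.

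Hence $\vdash\mathit{Sat}(\sigma_i)$.

The conjunction $\pi$ of the propositional conjuncts of $\kappa$ belongs to $w$. It is therefore satisfiable, and $\vdash\mathit{Sat}(\pi)$ by **V2**. Now conjoin the formulas $\sigma_i$ to $\pi$ one at a time. When $\sigma_i$ is added, the conjunction built so far is $i$-objective, so **V4** applies. The final conjunction is provably equivalent to $\kappa$, and thus $\vdash\mathit{Sat}(\kappa)$. ∎

The theorem of Halpern and Lakemeyer follows.

**Theorem 3.4** The relations $\mathcal K_i^e$ and $\mathcal N_i^e$ are transitive and Euclidean. For every $\varphi\in\mathcal{ONL}_n^+$ and every world $w$,

$$
(M^e,w)\models\varphi\quad\text{iff}\quad\varphi\in w .
$$

Consequently, $\varphi$ is provable in AX′ iff it is true at every world of $M^e$.

**Proof.** By (F3), each $v\in\mathcal K_i^e(w)$ satisfies $\mathcal K_i^e(v)=\mathcal K_i^e(w)$, and likewise for $\mathcal N_i^e$. This gives the first assertion.

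For the second, use structural induction. The propositional cases are immediate, and (F2) handles $L_i$ and $N_i$. For $\mathit{Val}(\psi)$, we must show that $\mathit{Val}(\psi)\in w$ iff every world contains $\psi$. If every world does, then $\vdash\mathit{Val}(\psi)$ by (F1) and **Nec**. Otherwise Proposition 3.3 gives $\vdash\mathit{Sat}(\neg\psi)$, so $\mathit{Val}(\psi)\notin w$.

The last assertion now follows from (F1). ∎

### 3.1 Discussion

Both proofs use **A5′** and **V2**–**V4** in the same way. The saving lies in the steps before and after that use.

First, the proof in [9] rests on a normal-form theorem (Lemma 3.12 there). That theorem is proved by an induction using seven rewriting laws for $L_i$, with the laws for $N_i$ and the remaining details omitted. Filling these in takes care. For example, the law $L_iN_i\psi\Leftrightarrow N_i\psi$, as printed in the arXiv version, fails for $\psi=\mathit{false}$ when $L_i\mathit{false}$ holds, so a further case distinction is needed. Lemma 3.2 uses one substitution for both operators, and an empty set of successors needs no special treatment. The lemma is related to the familiar reduction of K45$_n$ to agent-alternating formulas (see [6]). However, it asks only for one separating formula, and it restricts only the outermost components of that formula's argument.

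Second, [9] obtains Proposition 3.3 for formulas without $\mathit{Val}$, and reaches the full language through another induction that eliminates $\mathit{Val}$ (Corollary 5.2 there). Here the substitution that removes a subjective component also removes a $\mathit{Val}$-component. In both cases, all that matters is that the component has a constant value on the relevant successors.

## 4 Does the Canonical Model Have Any Worlds?

Theorem 3.4, like the original statement, would hold vacuously if AX′ were inconsistent. We now rule this out with an explicit model. The construction adapts known ones. Its levels come from Fagin, Halpern, and Vardi [7] and Belle and Lakemeyer [1, 2]. Its overlapping pairs of sets come from the extended situations of [9] and the biworlds of Cramer, Pollaci, and Bogaerts [5].

Let $P$ be the set of truth assignments to $\Phi$. Define

$$
S_i^0=\{\ast\},\qquad X_i^d=P\times\prod_{j\ne i}S_j^d,\qquad S_i^{d+1}=\{(A,B):A\cup B=X_i^d\}.
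$$

We define surjections $\rho$ from each level to the one below, starting with the unique map $S_i^1\to S_i^0$. Surjections $S_j^{d+1}\to S_j^d$ induce a coordinatewise surjection $X_i^{d+1}\to X_i^d$ that fixes the truth assignment. This in turn gives a map $S_i^{d+2}\to S_i^{d+1}$, namely $(A,B)\mapsto(\rho[A],\rho[B])$. Taking preimages shows that it is onto.

A *state* of agent $i$ is a sequence $(s^d)_{d\ge0}$ with $s^d\in S_i^d$ and $\rho(s^{d+1})=s^d$. By surjectivity, every member of $S_i^d$ occurs in a state. The worlds of $M^*$ are all tuples $w=(w_0,w_1,\dots,w_n)$, where $w_0\in P$ interprets $\Phi$ and $w_i$ is a state of agent $i$. Write

$$
x_i^d(w)=(w_0,(w_j^d)_{j\ne i})\in X_i^d,\qquad w_i^{d+1}=(A_i^d(w),B_i^d(w)).
$$

The $L_i$-successors of $w$ are the worlds $v$ with $v_i=w_i$ and $x_i^d(v)\in A_i^d(w)$ for all $d$. The $N_i$-successors are defined in the same way from $B_i^d(w)$. As before, $\mathit{Val}$ ranges over all worlds.

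**Lemma 4.1** In $M^*$:

(a) $x_i^d$ maps the $L_i$-successors of $w$ onto $A_i^d(w)$, and the $N_i$-successors onto $B_i^d(w)$.

(b) The truth at $w$ of a formula of depth at most $d$ depends only on $w^d=(w_0,w_1^d,\dots,w_n^d)$.

(c) The truth at $w$ of an $i$-subjective formula depends only on $w_i$. That of an $i$-objective formula of depth at most $d$ depends only on $x_i^d(w)$.

**Proof.** (a) We have $\rho[A_i^{e+1}(w)]=A_i^e(w)$ for all $e$. So any member of $A_i^d(w)$ extends to a $\rho$-compatible sequence through these sets. Together with $w_i$, this sequence specifies a successor. The case of $N_i$ is the same.

(b) Use structural induction, for all $d$ at once. The propositional cases are clear, and $\mathit{Val}$-formulas have constant truth value. By (a), $w_i^{d+1}$ determines the set of tuples $v^d$ as $v$ ranges over the $L_i$-successors of $w$, and likewise for $N_i$. This handles the remaining cases.

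(c) The $L_i$- and $N_i$-successors of $w$ depend only on $w_i$, which gives the first claim. Applied to the other agents, it shows that changing $w_i$ does not affect $i$-objective formulas. Now use (b). ∎

**Theorem 4.2** A formula of $\mathcal{ONL}_n^+$ is provable in AX′ iff it is true at every world of $M^*$. In particular, AX′ is consistent.

**Proof.** The rules and **A1**–**A3** and **V1** are sound in every Kripke structure in which $\mathit{Val}$ ranges over all worlds. Axiom **A4** holds because successors retain $w_i$, and **V2** holds because every truth assignment occurs. For **V4**, take a world satisfying $\alpha$ and replace its $i$th state by that of a world satisfying $\sigma$.

For the remaining two axioms, let $d$ bound the depths involved. For $i$-objective $\alpha$, put $[\alpha]=\{x_i^d(v):(M^*,v)\models\alpha\}$. By Lemma 4.1(c), $\alpha$ holds at $v$ iff $x_i^d(v)\in[\alpha]$.

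If $L_i\alpha\land N_i\alpha$ holds at $w$, then Lemma 4.1(a) gives $X_i^d=A_i^d(w)\cup B_i^d(w)\subseteq[\alpha]$. So $\alpha$ holds everywhere, which proves **A5′**.

If the premises of **V3** hold, then $[\alpha]\cup[\gamma]=X_i^d$. Choose $w$ with $w_i^{d+1}=([\alpha],[\gamma])$. Each $[\beta_j]$ meets $[\alpha]$ and each $[\delta_l]$ meets $[\gamma]$, so $w$ witnesses the conclusion by Lemma 4.1(a).

This proves soundness, and consistency follows because $M^*$ has worlds. Conversely, if $\varphi$ is unprovable, then $\vdash\mathit{Sat}(\neg\varphi)$ by (F1) and Proposition 3.3. By soundness, $\varphi$ fails somewhere in $M^*$. ∎

We also recover the observation in [9] that these axioms capture satisfiability in K45$_n$. A K45$_n$ structure is a Kripke structure with a transitive, Euclidean relation $\mathcal K_i$ interpreting each $L_i$.

**Corollary 4.3** Let $\varphi$ contain neither $\mathit{Val}$ nor any $N_i$. Then $\vdash\mathit{Sat}(\varphi)$ iff $\varphi$ is satisfiable in a K45$_n$ structure.

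**Proof.** Suppose $\vdash\mathit{Sat}(\varphi)$. Since $M^e$ has a world, Theorem 3.4 shows that $\varphi$ is satisfiable in $M^e$, whose relations are transitive and Euclidean.

Conversely, given a K45$_n$ structure, map each of its worlds $s$ to a world $t(s)$ of $M^*$. Keep the truth assignment, and define by recursion on $d$

$$
t(s)_i^{d+1}=\big(\{x_i^d(t(s')):s'\in\mathcal K_i(s)\},\;X_i^d\big).
$$

These terms are $\rho$-compatible, by induction on $d$. If $s'\in\mathcal K_i(s)$, then $\mathcal K_i(s')=\mathcal K_i(s)$, so $t(s')_i=t(s)_i$. By Lemma 4.1(a), the tuples $t(s')^d$ for $s'\in\mathcal K_i(s)$ are therefore exactly the tuples $v^d$ for $L_i$-successors $v$ of $t(s)$.

Structural induction and Lemma 4.1(b) now show that $s$ and $t(s)$ satisfy the same formulas without $\mathit{Val}$ or any $N_i$. So a satisfiable $\varphi$ holds somewhere in $M^*$, and is consistent by Theorem 4.2. It then belongs to a world of $M^e$, and Proposition 3.3 applies. ∎

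## 5 Conclusion

The completeness of AX′ for its extended canonical model follows from routine facts about maximal consistent sets, one minimal-counterexample argument, and one induction on depth. Normal forms remain useful for computation: the PSPACE decision procedure of [9] is built on them, and we have not revisited that result. It would be interesting to know whether comparing two worlds can shorten completeness proofs for other introspective logics in the same way.

## References

[1] V. Belle and G. Lakemeyer. Multi-agent only-knowing revisited. In *Proc. KR*, 2010. arXiv:1009.2041.

[2] V. Belle and G. Lakemeyer. Only knowing meets common knowledge. In *Proc. IJCAI*, 2015.

[3] R. Carnap. Modalities and quantification. *Journal of Symbolic Logic*, 11, 1946.

[4] B. F. Chellas. *Modal Logic: An Introduction*. Cambridge University Press, 1980.

[5] M. Cramer, S. Pollaci, and B. Bogaerts. Mathematical foundations for joining only knowing and common knowledge. In *Proc. KR*, 2023. arXiv:2306.03267.

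[6] Y. Ding, W. H. Holliday, and C. Zhang. When do introspection axioms matter for multi-agent epistemic reasoning? In *Proc. TARK*, 2019. arXiv:1907.09101.

[7] R. Fagin, J. Y. Halpern, and M. Y. Vardi. A model-theoretic analysis of knowledge. *Journal of the ACM*, 38, 1991.

[8] J. Y. Halpern. Reasoning about only knowing with many agents. In *Proc. AAAI*, 1993.

[9] J. Y. Halpern and G. Lakemeyer. Multi-agent only knowing. *Journal of Logic and Computation*, 11, 2001. Statement numbers refer to arXiv:cs/0001015.

[10] G. Lakemeyer. All they know: a study in multi-agent autoepistemic reasoning. In *Proc. IJCAI*, 1993.

[11] H. J. Levesque. All I know: a study in autoepistemic logic. *Artificial Intelligence*, 42, 1990.

[12] S. K. Thomason. A new representation of S5. *Notre Dame Journal of Formal Logic*, 14, 1973.

[13] A. Waaler. Consistency proofs for systems of multi-agent only knowing. In *Proc. Advances in Modal Logic*, 2004.

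[14] A. Waaler and B. Solhaug. Semantics for multi-agent only knowing (extended abstract). In *Proc. TARK*, 2005.
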